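# Logistic Regression Can Have Nearly $T^{1/3}$ Learning Phases in $T$ Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

The loss of a decoder that reconstructs a classifier's input has been observed to pass through three phases, which has motivated stopping pre-training early. We determine how far this picture extends to general data. We study one softmax layer trained from zero by $T$ steps of gradient descent, with inputs of norm at most one and a fixed learning rate of at most one. Decoders are affine functions of the logits and are evaluated on the training inputs.

For large $T$, we construct centered two-class data on which the reconstruction loss swings between almost zero and almost its maximum at least $T^{1/3}/\ln^{11}T$ times. On similar data, equally many linear downstream tasks are each nearly solved by some checkpoint, while every checkpoint helps only a constant number of them. The exponent is optimal. Both the phases of fixed size and the checkpoints needed number $O((T\ln T)^{1/3})$ for centered two-class data, and $O(T^{1/3})$ for any fixed number of classes if the decoder has a fixed ridge penalty. With three classes and no penalty, every reconstruction curve can be approximated.

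## Introduction

A classifier is trained to predict labels, but it is often reused for what it retains about its inputs. How this changes during training is disputed. Shwartz-Ziv and Tishby (2017) reported fitting followed by compression, and Saxe et al. (2019) questioned how general that finding is.

Schneider and Prabhushankar (2024) measured retention by the loss of a decoder. At iterations $2^i$ they observed a plateau, a decrease and an increase. They analyzed a single layer on data with weak and strong samples, where each attribute belongs to one class. They also found that transfer tends to be best near the minimum of the reconstruction loss, while noting that the best stopping time may depend on the downstream data.

In this work we keep the single layer and remove the data model. We ask how many phases can occur and how many checkpoints early stopping needs. The training loss is convex and the learning rate is stable, so one might expect both numbers to be small.

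First, we show that the reconstruction loss of logistic regression can traverse almost its whole range nearly $T^{1/3}$ times, with only $O(\ln\ln T)$ attributes. Second, we match this up to logarithms, for centered two-class data and for decoders with a ridge penalty. Third, we identify two boundaries for unpenalized decoders. Two balanced classes with nonnegative, class-exclusive attributes allow only $O(\ln T)$ phases of fixed size, whereas three classes allow a new phase in every step.

For transfer learning, this means that nearly $T^{1/3}$ checkpoints can be necessary. Every stopping rule that ignores the downstream task can fail on almost all tasks of a family, although each of them is nearly solved at some time.

We begin with the model and the bounds on phases, then turn to transfer learning, limitations and related work. The proofs are in the appendix.

## Theoretical analysis

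### Definitions and Assumptions

**Data:** A dataset consists of $n$ pairs $(x,y)$, with repetitions allowed, where $x\in\mathbb R^d$, $|x|\le1$ and $y\in\{0,\dots,l-1\}$. We write $\mathbb E$ for the average over the dataset and $|\cdot|$ for Euclidean and Frobenius norms. For a function $h$ of the input, $\|h\|^2=\mathbb E|h|^2$ and $\operatorname{Var}h=\|h-\mathbb Eh\|^2$. The data are *centered* if $\mathbb Ex=0$ and *balanced* if all classes have equal size.

**Network:** The logits are $o(x)=Wx$ and the class probabilities are $q(x)=\operatorname{softmax}(o(x))$. We start from $W_0=0$. The constant initialization of Schneider and Prabhushankar (2024) gives the same probabilities and updates. It adds a common, untrained term to all logits, which we omit.

**Cross-entropy Loss and Optimization:** We use $L(W)=-\mathbb E\ln q_y(x)$ and $W_{t+1}=W_t-\lambda\nabla L(W_t)$, with fixed $\lambda\in(0,1]$. The function $L$ is convex and $\frac12$-smooth, so the training loss never increases.

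**Reconstruction:** We treat reconstruction and transfer together. A *task* is a scalar or vector valued function $h$ of the input with $\operatorname{Var}h>0$.

**Definition 1 (Decoding loss).** For a ridge penalty $\kappa\ge0$, let
$$R^{(t)}(h)=\frac1{\operatorname{Var}h}\min_{b,S}\Big(\mathbb E|h(x)-b-SW_tx|^2+\kappa|S|^2\Big)\in[0,1].$$
The *reconstruction loss* $R^{(t)}$ is the case $h(x)=x$.

For $\kappa=0$, this is the loss of the linear reconstruction function defined by Schneider and Prabhushankar (2024), summed over attributes and normalized. Throughout, $\delta\in(0,1/3)$ is fixed and $T\ge2$.

**Definition 2 (Phases).** The number of *$\delta$-phases* of a task is the largest $k$ for which there are $1\le t_0<\dots<t_k\le T$ whose successive loss differences alternate in sign and have size at least $\delta$. A *$\delta$-partition* divides $\{1,\dots,T\}$ into intervals, on each of which the loss of every task varies by less than $\delta$.

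If a $\delta$-partition has $P$ intervals, every task has fewer than $P$ $\delta$-phases. Moreover, one checkpoint per interval brings every task within $\delta$ of its best loss.

### Analysis

The class-exclusive attributes of the original data model justify geometrically spaced checkpoints.

**Proposition 3.** *Let $\kappa=0$. Suppose there are two balanced classes, all attributes are nonnegative, and each attribute is nonzero in at most one class. Then there is a $\delta$-partition with $O(\delta^{-1}\ln T)$ intervals.*

Without this structure, the number of phases can be polynomial in $T$.

**Theorem 4.** *For all $T\ge T_0(\lambda,\delta)$ there is a centered, balanced two-class dataset with $n\le T$ and $d=O(\ln\ln T)$ with the following property. For every $\kappa\in[0,1]$, the reconstruction loss alternates between values at most $\delta$ and values at least $1-\delta$, at least $T^{1/3}/\ln^{11}T$ times in the first $T$ steps.*

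The exponent cannot be improved.

**Theorem 5.** *There is a $\delta$-partition with*

*(a) $O(T^{1/3})$ intervals for every dataset if $\kappa>0$, with a constant depending only on $l,\kappa,\delta$;*

*(b) $O((T\ln T)^{1/3})$ intervals for every centered two-class dataset if $\kappa=0$, with a constant depending only on $\delta$.*

The intuition for the exponent is as follows. In $T$ steps the weights travel a distance of order at most $\sqrt T$. On a convex loss, a turn by a small angle $\varphi$ uses up a fraction of order $\varphi^2$ of the squared gradient norm. Hence $N$ turns can have angles of about $N^{-1/2}$. Each moves the weights sideways by about $\sqrt T/N^{3/2}$, which is at least a constant for $N\le T^{1/3}$.

The main obstacle in Theorem 4 is that the samples which cause turns have large logits themselves. If every turn had its own samples, their logits would hide the oscillation from an affine decoder. We therefore reuse samples. Two slowly growing weights form a clock, which drives a chain of $O(\ln\ln T)$ weights. Each weight in the chain makes many sweeps during one sweep of its predecessor. The chain is encoded in weak samples and controls the logits of strong samples, which make up half of the data.

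Part (b) does not extend to more classes, because an unpenalized decoder can amplify an arbitrarily small second direction in the logits.

**Theorem 6.** *Let $\kappa=0$. For any $r_1,\dots,r_T\in[0,1]$ there is a centered, balanced dataset with $l=d=3$ such that $|R^{(t)}-r_t|\le\delta$ for all $1\le t\le T$.*

## Limits of Early Stopping for Transfer Learning

Many phases need not require many checkpoints, since the classifier might alternate between two representations. However, it can also visit nearly $T^{1/3}$ almost uncorrelated ones. The tasks below are linear functions of the pre-training inputs, as is the average of a color channel.

**Theorem 7.** *For all $T\ge T_0(\lambda,\delta)$ there are a centered, balanced two-class dataset with $n\le T$ and $d=O(\ln^2T)$, and scalar linear tasks $h_1,\dots,h_N$ with $N\ge T^{1/3}/\ln^{11}T$, such that for every $\kappa\in[0,1]$:*

*(a) each $h_i$ has an iteration $t_i\le T$ with $R^{(t_i)}(h_i)\le\delta$;*

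*(b) at each iteration, fewer than $2/\delta$ of the tasks have loss below $1-\delta$.*

Thus the minimizer of the reconstruction loss helps $O(1)$ of these tasks, and all checkpoints $2^i$ together help $O(\ln T)$ of them. For any randomized stopping time chosen independently of the task, some task is helped with probability less than $2/(\delta N)$.

**Corollary 8.** *Fix $\kappa\in[0,1]$. In the worst case over centered two-class datasets, the number of checkpoints needed to bring every task within $\delta$ of its best loss is $T^{1/3}$, up to polylogarithmic factors.*

Indeed, $2\delta<1-\delta$, so Theorem 7 requires at least $\delta N/2$ checkpoints. Theorem 5 gives the upper bound. Its checkpoints depend on the data and the run, but not on the task.

## Discussion

Convexity and a stable learning rate do not imply a small number of phases. A general three-phase theorem for logits must therefore restrict the data.

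Our examples are worst cases. They contain inputs that occur with both labels, the threshold $T_0$ is very large, and the logarithmic factors are not optimized. We make no claim that natural datasets behave this way.

We decode logits, as do the definition of the reconstruction function and the reported last-layer experiments of Schneider and Prabhushankar (2024). Their calculations decode softmax probabilities, and our results do not contradict them. Nonlinear decoders, fine-tuning and downstream tasks with new inputs lie outside our upper bounds.

## Related Work

The closest works are Schneider (2022) and Schneider and Prabhushankar (2024), which analyze one decrease and one increase of the reconstruction loss in specific data models. Liu et al. (2019) observed that transfer can peak before pre-training ends. Kornblith et al. (2021) found that better pre-training performance can come with worse transfer. We are not aware of earlier matching bounds on the number of phases or checkpoints in terms of $T$.

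Other learning curves are also known to be non-monotone. Chen et al. (2021) design generalization curves as a function of dimension. Heckel and Yilmaz (2021) explain epoch-wise double descent by features of different scales. Gusev, Golikov, and Yarotsky (2026) prove a rise, fall and recovery of accuracy in factorized linear networks. Large learning rates can make logistic regression cycle (Meng et al. 2024). At our learning rates, the training loss is even convex in time and the gradient norm never increases (Barzilai, Shamir, and Zamani 2025).

Gupta, Balakrishnan, and Ramdas (2021) bound the length of gradient descent paths. In our setting, path length alone gives $O(\sqrt T)$ in place of Theorem 5(a). Bolte and Pauwels (2022) construct smooth convex functions with pathological trajectories. Our examples must in addition be logistic losses on bounded inputs and obey a time budget.

Multiplying oscillations by composing zigzags is the idea behind the depth separation of Telgarsky (2016). Mairal and Yu (2012) recursively multiply the segments of a Lasso path. We also use the cones of McShane (1934) and periodic random features in the spirit of Rahimi and Recht (2007).

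## Conclusions

For logistic regression on centered, bounded data with affine decoders, the worst-case number of reconstruction phases of fixed size is $T^{1/3}$ up to logarithms. The same holds for the number of checkpoints needed to serve all tasks on the training inputs. Early stopping can be very valuable for each task even when no stopping time is good for more than a few of them.

## Appendix

### A. Prerequisites

For two classes, let $w$ be row 1 of $W$ minus row 0, and put $z(x)=w\cdot x$. The rows sum to zero, so $o=(-z/2,z/2)$. The *signed sample* of $(x,y)$ is $\xi=(2y-1)x$. With $\sigma(u)=1/(1+e^{-u})$ and $\eta=2\lambda\le2$,
$$w_{t+1}=w_t+\eta\,\mathbb E[\sigma(-w_t\cdot\xi)\,\xi].\tag{1}$$
This is gradient descent on the $\frac14$-smooth logistic loss, and each step moves $w$ by at most $2$. Solving for the decoder gives
$$1-R(h)=\frac{|\operatorname{Cov}(h,z)|^2}{\operatorname{Var}h\,(\operatorname{Var}z+2\kappa)},\tag{2}$$
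where $0/0=0$.

**Lemma 9.** *Let $R,R'$ be the losses of one task at weights $W,W'$.*

*(i) If $\kappa>0$, then $|R-R'|\le2|W-W'|/\sqrt\kappa$.*

*(ii) If $\kappa=0$, $l=2$ and $\operatorname{Var}z>0$, then $|R-R'|\le\|z-z'\|/\sqrt{\operatorname{Var}z}$.*

*(iii) In both cases, every line in weight space can be cut into $O(l^3/\delta)$ arcs, on each of which the loss of every task varies by at most $\delta/4$. For $\kappa=0$ we ignore points with $\operatorname{Var}z=0$.*

*Proof.* Assume $\mathbb Eh=0$ and $\operatorname{Var}h=1$.

(i) An optimal decoder for $W$ has $|S|\le\kappa^{-1/2}$. Using it for $W'$ gives $\sqrt{R'}\le\sqrt R+|W-W'|/\sqrt\kappa$. Exchange the roles and use $R,R'\le1$.

For the other parts, let the columns of $Z$ be the centered logits, viewed as vectors under $\|\cdot\|$. For $\kappa=0$ take the single column $z-\mathbb Ez$. Then $1-R=\langle h,Ph\rangle$, where $P=Z(Z^*Z+\kappa I)^{-1}Z^*$ acts on each coordinate of $h$.

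(ii) We may assume the bound is less than one, so $\operatorname{Var}z'>0$. The operators $P,P'$ project onto lines. Their distance in operator norm is the sine of the angle between these lines, which is at most the stated bound.

(iii) Along a line, $P$ is supported on a fixed space of dimension at most $2l$. In an orthonormal basis, its entries are rational functions of degree at most $2l$, bounded by one. Each has at most $4l$ monotone pieces and hence total variation at most $8l$. So $P$ has total variation at most $32l^3$ in operator norm. ∎

**Proof of Proposition 3.** Any two signed samples have a nonnegative inner product. By (1), all margins $w_t\cdot\xi$ are nondecreasing. By (1) again, their increments are nonincreasing. As $w_0=0$, for $1\le a\le t$ we get
$$0\le w_a\cdot\xi\le w_t\cdot\xi\le(t/a)\,w_a\cdot\xi .$$
Thus $\|z_t-z_a\|\le(t/a-1)\|z_a\|$. If $z_1=0$, all logits stay zero. Otherwise, since the classes are balanced and the margins are nonnegative, $(\mathbb Ez_a)^2\le\|z_a\|^2/2$. Lemma 9(ii) bounds the change in loss by $\sqrt2(t/a-1)$. Intervals whose endpoints have ratio at most $1+\delta/2$ therefore suffice. ∎

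### B. The clock and the gates

In Sections B–D, $T$ is large and constants may depend on $\lambda$, $\delta$ and the accuracy $\varepsilon$. We specify masses of signed samples. Mass $\pi$ on $\xi$ means that $(\xi,1)$ and $(-\xi,0)$ each form a fraction $\pi/2$ of the data. The data are then centered and balanced.

We interpolate the iterates linearly in the time $\tau=\eta t$. The velocity during a step is determined at its start.

Each coordinate of $w$ is assigned a *scale* $A>0$. Its *register* $Y$ is the coordinate divided by $A$. For a linear form $\phi$ in the registers, let $\xi_\phi$ be the vector with $w\cdot\xi_\phi=\phi$. By (1):

- Mass $\pi$ on $\xi_\phi$ adds $\pi\sigma(-\phi)\,\partial_Y\phi/A^2$ to the velocity of $Y$.
- Mass $\pi$ on each of $\pm\xi_\phi$ adds $-\pi\tanh(\phi/2)\,\partial_Y\phi/A^2$.

The *load* of a set of samples on $Y$ is $A^2$ times the absolute value of what they add to its velocity.

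**Clock.** Take two registers $U,H$ with a common scale $A_0$. Put mass $1/8$ on $\xi_U$ and $1/32$ on $\xi_H$. In the time $\theta=\tau/(8A_0^2)$, these samples alone give the Euler scheme for
$$U'=\sigma(-U),\qquad H'=\sigma(-H)/4.$$
The exact solutions satisfy $U+e^U-1=\theta$ and $H+e^H-1=\theta/4$. Hence $H/U$ tends to $1/4$ as $\theta\to0$ and to $1$ as $\theta\to\infty$. Fix $0<\theta_0<\theta_1$ at which this ratio is below $1/3$ and above $2/3$, respectively. Set
$$A_0^2=\frac{\eta T}{8\theta_1},\qquad \omega_0=A_0^{-2},\qquad Y_0=3H-U.$$

Suppose all other samples put load at most $Q_0$ on each of $U,H$. The vector field is bounded and Lipschitz. By Gronwall's inequality, the error relative to the exact solutions is $O(Q_0+1/T)$ on $[0,\theta_1]$. Fix a sufficiently small absolute constant $Q_0\le1/16$ with $1/Q_0$ an integer. Let $I_0$ be the time interval corresponding to $[\theta_0,\theta_1]$. Then, for absolute constants $c,C>0$:

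- On $I_0$ we have $c\le U\le C$, and $Y_0/U$ passes from below $0$ to above $1$.
- At all times, $U$ and $Y_0$ have speed at most $\omega_0$ with respect to $\tau$.

**Gates.** Let $s=\lceil\ln^2T\rceil$. A *gate* creates a new register $Y$ from:

- a convex combination $X$ of $Y_0$ and earlier gate registers;
- a $\Lambda$-Lipschitz function $f:[0,1]\to[-1,2]$, with an integer $\Lambda\ge1$;
- a constant accuracy $\varepsilon\le1/4$, with $1/\varepsilon$ an integer;
- a strength $Q>0$ and a speed $\omega>0$.

Give $Y$ the scale $A=\sqrt{Q/\omega}$. Put $g=2\Lambda/\varepsilon$ and consider the $2g+2$ forms
$$\ell_{i,\pm}=f(i/g)\,U\pm\Lambda\big(X-(i/g)U\big),\qquad i=0,\dots,g.$$
For each form $\ell$, put mass $Q/s$ on each of $\pm\xi_{s(\ell-Y)}$. These samples add $\omega F$ to the velocity of $Y$, where
$$F=\sum_\ell\tanh\big(s(\ell-Y)/2\big).$$
Every coefficient of every $\ell$ has size at most $4\Lambda$, and $2g+2\le5\Lambda/\varepsilon$. Thus, whatever the weights are,
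$$\text{the load of the gate on any earlier register is at most }20Q\Lambda^2/\varepsilon.\tag{3}$$

**Lemma 10.** *Suppose $U$ and $X$ have speed at most $\omega/(16\Lambda)$, $g\le T$, and $(2g+3)^2s\omega\le1/4$. Assume also one of the following.*

*(a) The samples outside the gate put load at most $Q/4$ on $Y$.*

*(b) The only other signed sample involving $Y$ is the unit vector of its coordinate, and $f\ge0$, $A\ge\ln^3T$, $\omega\ge\omega_0$.*

*Then $|Y/U-f(X/U)|\le\varepsilon$ at all times in $I_0$ with $X/U\in[0,1]$. In case (a), $Y$ always has speed at most $\omega$.*

*Proof.* Each $\ell$ has speed at most $(2+2\Lambda)\omega/(16\Lambda)\le\omega/4$.

(a) We claim that $|F|\le3/4$ at all times. Initially $F=0$. Each $\ell-Y$ has speed at most $(2g+3)\omega$, so within one step $F$ changes by at most $(2g+3)^2s\omega\le1/4$. If $F\ge1/2$ at the start of a step, then $Y$ has velocity at least $\omega/4$. No $\ell-Y$ increases during that step, so neither does $F$. The case $F\le-1/2$ is symmetric. This proves the claim, and hence the speed bound.

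Now consider a time in $I_0$ with $p=X/U\in[0,1]$. For each $i$, one of the two numbers $\ell_{i,\pm}/U$ is at least $f(p)$ and the other is at most $f(p)$. For the grid point nearest to $p$, both are within $\Lambda/g=\varepsilon/2$ of $f(p)$. If $Y/U<f(p)-\varepsilon$, at least $g+2$ forms therefore satisfy $\ell-Y>c\varepsilon/2$. This gives
$$F\ge(g+2)\big(1-2e^{-sc\varepsilon/2}\big)-g\ge1,$$
a contradiction. Likewise, $Y/U>f(p)+\varepsilon$ would give $F\le-1$.

(b) Let $v=AY$ be the weight. The unit vector adds a velocity between $0$ and $e^{-v}$ to $Y$. An additional upward velocity only lowers $F$, so the proof of $F\le3/4$ is unchanged. This gives the lower bound on $Y/U$.

We claim that at all times $F\ge-3/4$ or $v\le2\ln T+2$. If a step starts with $v\le2\ln T$, the second alternative holds throughout it. Otherwise the additional velocity is at most $T^{-2}\le\omega/4$. Then $F\ge-3/4$ is preserved as in (a), while $F<-3/4$ makes $v$ decrease. This proves the claim.

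The first alternative gives the upper bound on $Y/U$ as before. The second gives $Y/U\le(2\ln T+2)/(cA)\le\varepsilon\le f(p)+\varepsilon$. ∎

### C. Multiplying the frequency

Let $N$ be the largest power of two not exceeding $T^{1/3}/\ln^{10}T$. Define $N_K=N$ and $N_{j-1}=2^{\lfloor(\log_2N_j)/2\rfloor}$, where $K$ is the number of steps needed to reach $N_0=1$. Put $r_j=N_j/N_{j-1}$ and $B=\lfloor\ln T\rfloor$. Then
$$2\le r_1\le\dots\le r_K,\qquad r_j\le2N_{j-1},\qquad 2^{K-1}\le\ln T.\tag{4}$$

For a point $p=(p_0,\dots,p_{K-1})\in[0,1]^K$, the *cells* of the coordinate $p_{j-1}$ are the $r_j$ equal subintervals of $[0,1]$. Two points are *separated* if $|p_{j-1}-p'_{j-1}|\ge1/(2r_j)$ for some $j$. A function $\Psi$ of $p$ is *admissible* if it applies a $Br_K$-Lipschitz map $[0,1]\to[0,1]$ to a fixed convex combination of the coordinates.

**Lemma 11.** *Fix $\varepsilon\le1/4$ with $1/\varepsilon$ an integer. Let $\Psi_1,\dots,\Psi_m$ be admissible, with $m\le\ln^2T$. Let $\pi_1,\dots,\pi_m>0$ sum to $1/2$ and have a common denominator $O(m)$. Write $h_p(x)=\sum_{k\le m}\Psi_k(p)x_k$.*

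*For large $T$ there is a dataset with $d=m+K+1$ and $n\le T$ that has mass $\pi_k$ on the unit vector $e_k$, and whose other signed samples have norm $o(1)$ and at most one nonzero entry among the first $m$. There are iterations $1\le t_1\le\dots\le t_N\le T$, pairwise separated points $p^1,\dots,p^N$, and numbers $\rho_i\ge c\ln^3T$ such that*
$$\|z_{t_i}/\rho_i-h_{p^i}\|\le\varepsilon.\tag{5}$$
*The points form $N/r_K$ consecutive blocks. In each block, the last coordinate runs through the midpoints of its cells in increasing or decreasing order.*

*Proof.* **Construction.** For $j=1,\dots,K-1$, create $Y_j$ by a gate with $X=Y_{j-1}$. Its function is linear on each of the $r_j$ cells and takes the values $-1,2$ alternately at their endpoints. Use $\Lambda=3r_j$, accuracy $1/4$, and
$$\omega_j=48r_j\omega_{j-1},\qquad Q_j=\frac{Q_{j-1}}{6000r_j^2}.$$
At level $K$, create one output gate for each $\Psi_k$, with the corresponding convex combination of $Y_0,\dots,Y_{K-1}$. Its register uses coordinate $k$. Use $\Lambda=Br_K$, accuracy $\varepsilon$, and
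$$\omega_K=16Br_K\omega_{K-1},\qquad Q_K=\frac{\varepsilon Q_{K-1}}{160mB^2r_K^2}.$$
Put mass $\pi_k$ on $e_k$ and all remaining mass on the zero vector.

**Loads and masses.** The bounds (3) for the gates at level $j$ sum to at most $Q_{j-1}/8$. Hence the load on level $j$ from all later levels is at most $\sum_{i\ge j}Q_i/8\le Q_j/4$. This includes the clock, $j=0$.

The mass of a gate is at most its bound (3) divided by $s$. So the gates have total mass $o(1)$, and the remaining mass is positive. All masses have a common denominator $O(ms/Q_K)=N^2(\ln T)^{O(1)}$, which gives $n\le T$.

**Scales and norms.** By (4), $(6000\cdot48)^{K-1}\le(\ln T)^{18.2}$. The output scale therefore satisfies
$$A_K^2=\frac{\varepsilon Q_0}{2560\,mB^3\,288000^{K-1}N^3\omega_0}=\Omega\big((\ln T)^{30-2-3-18.2}\big),$$
and so $A_K\ge\ln^3T$. For each gate, the scale of every register at an earlier level is at least $\Lambda$ times its own. Thus a gate sample has at most $K+2$ nonzero entries, each of size at most $4s/A_K$. Its norm is $o(1)$, as is that of the clock samples.

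Since $r_K^2\le2N$, every gate has $g\le T$ and $(2g+3)^2s\omega\le N^2(\ln T)^{O(1)}/T=o(1)$. By induction on the level, Lemma 10(a) applies to levels $1,\dots,K-1$ and Lemma 10(b) to the outputs.

**Choice of times.** Put $p_j=Y_j/U$ on $I_0$. A function *sweeps* an interval if it stays in it and passes from one endpoint to the other. By continuity, $p_0$ sweeps $[0,1]$ during part of $I_0$.

Whenever $p_{j-1}$ sweeps $[0,1]$, it sweeps its cells in order, during time intervals with disjoint interiors. For $j<K$, Lemma 10 shows that during each of these intervals $p_j$ passes between values at most $-3/4$ and at least $7/4$. So $p_j$ sweeps $[0,1]$ during a subinterval.

By induction, for each of the $N_{K-1}$ choices of cells for $p_0,\dots,p_{K-2}$, there is a time interval on which they stay in these cells and $p_{K-1}$ sweeps $[0,1]$. These intervals have disjoint interiors. In each, select $r_K$ times at which $p_{K-1}$ visits its cell midpoints in order. This defines the $N$ points.

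Points in one block are separated in the last coordinate. Points in different blocks use different cells of some $p_{j-1}$ with $j<K$. At both times $p_j\in[0,1]$, so the zigzag of gate $j$ has a value in $[-1/4,5/4]$ at $p_{j-1}$. This places $p_{j-1}$ in the middle half of its cell. The two values therefore differ by at least $1/(2r_j)$.

**Logits.** At a selected time let $\rho=A_KU$. Lemma 10 gives $|z(e_k)/\rho-\Psi_k(p)|\le\varepsilon$. The unit vectors thus contribute at most $\varepsilon^2/2$ to $\|z/\rho-h_p\|^2$.

All registers are $O(1)$ at this time. The clock samples have logits $O(1)$, and the samples of a gate have logits $O(s\Lambda)$. A gate therefore contributes $O(sQ\Lambda^3)$ to $\|z\|^2$. By the choice of $Q_j$, level $j$ contributes $O(sBr_jQ_{j-1})$. Since $r_j\le2N_{j-1}$ and $Q_{j-1}\le6000^{-(j-1)}N_{j-1}^{-2}$, all levels together contribute
$$O(sB)=O(\ln^3T)=o(\rho^2).$$
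On all samples other than the unit vectors, $h_p=o(1)$. Hence $\|z/\rho-h_p\|^2\le\varepsilon^2/2+o(1)$. Rounding the time down to an iteration changes $z$ by at most $2=o(\rho)$. This proves (5). ∎

### D. Proofs of the lower bounds

**Proof of Theorem 4.** Fix a rational $\gamma\in(0,\delta/2)$. Take $m=2$, $\pi_1=(1-\gamma)/2$ and $\pi_2=\gamma/2$. Let $\Psi_1$ be an $r_K$-Lipschitz function of $p_{K-1}$, with values in $[0,1]$, that equals $1$ and $0$ alternately at the cell midpoints. Let $\Psi_2=1-\Psi_1$ and apply Lemma 11.

Each $h_{p^i}$ is $x_1$ or $x_2$, and the two alternate within each block. So the sequence switches at least $N-N/r_K\ge N/2\ge T^{1/3}/\ln^{11}T$ times. We have
$$\mathbb E|x|^2=\tfrac12+o(1),\qquad\mathbb E[x\,x_k]=\pi_ke_k+o(1).$$
If $h_{p^i}=x_k$, then (2), (5) and $\rho_i\to\infty$ give $1-R^{(t_i)}=2\pi_k+O(\varepsilon)+o(1)$. Here the constant in $O(\varepsilon)$ depends only on $\gamma$, and the estimate is uniform in $\kappa\in[0,1]$. For small $\varepsilon$, the loss is at most $\delta$ when $k=1$ and at least $1-\delta$ when $k=2$. Finally, $d=K+3=O(\ln\ln T)$. ∎

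**Proof of Theorem 7.** The points in Lemma 11 depend on the functions $\Psi_k$. We therefore choose functions that work for all separated pairs.

Let $m=\lfloor\ln^2T\rfloor$, $b=\delta/20$, and $\psi(u)=\max\{0,1-\operatorname{dist}(u,\mathbb Z)/b\}$. Define
$$\Psi_k(p)=\psi\Big(\vartheta_k+\sum_{j=1}^Kc_{kj}p_{j-1}\Big),$$
with independent uniform $\vartheta_k\in[0,1]$ and $c_{kj}\in[0,2r_j]$. These functions are admissible because $2Kr_K/b\le Br_K$.

The expectation of $\Psi_k(p)^2$ is $2b/3$. If $p,p'$ are separated, the difference of the two arguments of $\psi$ contains an independent summand that is uniform on an interval of length at least one. Modulo one, this difference has density at most $2$. Because of $\vartheta_k$, the two arguments modulo one have joint density at most $2$. The expectation of $\Psi_k(p)\Psi_k(p')$ is therefore at most $2b^2$.

Apply Hoeffding's inequality to $\frac1m\sum_k\Psi_k(p)\Psi_k(p')$ on the grid of mesh $1/T$ in $[0,1]^{2K}$. A deviation above $b^2/2$ occurs somewhere on the grid with probability at most
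$$2(T+1)^{2K}e^{-mb^4/2}=o(1).$$
The products are $2Br_K$-Lipschitz in the maximum norm, and $Br_K=o(T)$. So we can fix functions such that, for all $p$ and all separated $p,p'$,
$$\frac1m\sum_k\Psi_k(p)^2\ge\frac b2,\qquad0\le\frac1m\sum_k\Psi_k(p)\Psi_k(p')\le3b^2.$$

Apply Lemma 11 with $\pi_k=1/(2m)$ and put $h_i=h_{p^i}$. Then $\|h_i\|^2\ge b/4-o(1)$, and distinct tasks have correlation at most $6b+o(1)\le\delta/2$ in absolute value. By (2) and (5),
$$R^{(t_i)}(h_i)\le\varepsilon^2/\|h_i\|^2+o(1)\le\delta$$
for small $\varepsilon$. This proves (a).

For (b), suppose $k\ge1$ tasks have loss below $1-\delta$ at one iteration. By (2), their squared correlations with $z$ sum to more than $k\delta$. This sum is at most the largest eigenvalue of their correlation matrix, which is at most $1+k\delta/2$. Hence $k<2/\delta$. ∎

### E. Proof of the upper bounds

Consider gradient descent $w_{t+1}=w_t+\eta g_t$, with $g_t=-\nabla L(w_t)$, on a convex $\beta$-smooth function. Assume $\eta\le2$ and $\eta\beta\le1/2$. This covers both $W_t$, with $\eta=\lambda$, and the reduction (1). Write $G_t=|g_t|^2$ and $L_t=L(w_t)$. We use the standard inequality (Nesterov 2018, Theorem 2.1.5)
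$$D(u,v):=L(u)-L(v)-\langle\nabla L(v),u-v\rangle\ge\frac{|\nabla L(u)-\nabla L(v)|^2}{2\beta}.$$
It implies that the gradient step is nonexpansive. It also gives
$$L_t-L_{t+1}=\eta\langle g_t,g_{t+1}\rangle+D(w_t,w_{t+1})\ge\frac\eta2(G_t+G_{t+1})+\frac12D(w_t,w_{t+1}).\tag{6}$$
By convexity, $L_t-L_{t+1}\le\eta G_t$, so $G_t$ is nonincreasing. For any $V_1>0$, define the nondecreasing sequence
$$V_t=V_1+\eta\sum_{i=1}^t(G_i-G_t).$$

**Lemma 12.** *For $M\ge1$ and $0<\varepsilon\le1$, the set $\{1,\dots,T\}$ splits into*
$$O\big(\ln T+\sqrt T/M+M^2\varepsilon^{-2}\ln(V_T/V_1)\big)$$
*intervals with the following property. If an interval starts at $a$ and contains $t$, then $|w_t-w_a-\eta(t-a)g_a|\le\varepsilon\sqrt{V_a}$.*

*Proof.* For $t>a$, let $\bar g$ be the average of $g_a,\dots,g_{t-1}$. Then $|\bar g|^2\le G_a$. Convexity and (6) give
$$\eta(t-a)\langle g_a,\bar g\rangle\ge L_a-L_t\ge\eta(t-a)G_t.$$
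Hence $|\bar g-g_a|^2\le2(G_a-G_t)$. Since $V_t-V_a\ge\eta a(G_a-G_t)$,
$$|w_t-w_a-\eta(t-a)g_a|^2\le\frac{4(t-a)^2}{a}(V_t-V_a).$$

It suffices to ensure $t-a\le M\sqrt a$ and $V_t\le(1+\varepsilon^2/(4M^2))V_a$. The first condition needs at most $1+2^{i/2}/M$ intervals in $[2^i,2^{i+1})$. For the second, cut whenever $V_t/V_1$ passes a power of $1+\varepsilon^2/(4M^2)$. Both conditions pass to subintervals, so we take the common refinement. ∎

**Proof of Theorem 5(a).** Take $V_1=1$ and $M=T^{1/6}$. By (6), $V_T\le1+L_0=1+\ln l$. Lemma 12 yields $O(T^{1/3})$ intervals. Choose $\varepsilon$ so that, by Lemma 9(i), replacing each iterate by its point on the approximating line changes every loss by at most $\delta/4$. These points move along the line in order. Subdivide each interval using Lemma 9(iii). Every loss then varies by at most $3\delta/4$ on each piece. ∎

**Proof of Theorem 5(b).** Without a penalty, the error in Lemma 12 must be small relative to $\|z_t\|=\sqrt{\operatorname{Var}z_t}$. We show that $V_t$ bounds $\|z_t\|^2$ from below.

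If $g_0=0$, the weights never move. Otherwise $\mathbb E[w_1\cdot\xi]=2\eta G_0>0$, so $z_1\ne0$. Set $V_1=\|z_1\|^2/11$. Since $\sigma'\le1/4$, $|z_1|\le1$ and $\sigma'(1)>2/11$, Taylor's theorem gives
$$D(0,w_t)\le\|z_t\|^2/8,\qquad D(0,w_1)\ge V_1.$$
Also $D(0,w_t)=L_0-L_t-\langle g_t,w_t\rangle$ and $2\langle g_t,w_t\rangle\le\eta\sum_{i<t}(G_i+G_t)$. Summing (6) therefore yields
$$\frac{\|z_t\|^2}4\ge2D(0,w_t)\ge D(0,w_1)+\eta\sum_{i=1}^t(G_i-G_t)\ge V_t.\tag{7}$$

Next we bound $V_T/V_1$. By nonexpansiveness,
$$|w_{t+1}-(t+1)w_1|\le|w_t-tw_1|+\eta|\nabla L(tw_1)-\nabla L(0)|\le|w_t-tw_1|+\tfrac t2\|z_1\|.$$
Thus $\|z_T\|\le2T^2\|z_1\|$, and (7) gives $V_T/V_1\le11T^4$.

Apply Lemma 12 with $M=(\sqrt T/\ln T)^{1/3}$ and $\varepsilon=\delta/2$. It gives $O((T\ln T)^{1/3})$ intervals. By (7), each iterate is within $\delta\|z_t\|/4$ of its point on the line. As $|x|\le1$, Lemma 9(ii) bounds the resulting change in every loss by $\delta/4$. Finish with Lemma 9(iii), as in part (a). ∎

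### F. Three classes

**Proof of Theorem 6.** Write $x=(u,v)\in\mathbb R\times\mathbb R^2$. Fix $\gamma>0$ with $5\gamma^2\le\delta/2$. The dataset has parameters $\mu,\varepsilon\ge0$, $u_i\in(0,\gamma)$ and $c_i\in\mathbb R^2$ for $1\le i\le T$. It consists of four groups, with equal masses within each group:

1. Mass $1/2$ lies on $(0,\pm e_1)$ and $(0,\pm\gamma e_2)$, each with all three labels.
2. Mass $1/3-\mu$ lies on $(\gamma,0)$ with label 1 and $(-\gamma,0)$ with label 2.
3. Mass $\mu$ lies on the inputs $(u_i,\varepsilon c_i)$ with label 1 and $(-u_i,\varepsilon c_i)$ with label 2.
4. Mass $1/6$ lies on $\big(0,-\frac{6\mu\varepsilon}T\sum_ic_i\big)$ with label 0.

The data are centered and balanced. They are invariant under negating $u$ and exchanging labels 1 and 2. Up to a common shift, the logits are therefore $(a_t\cdot v,\ b_tu,\ -b_tu)$, where $a_0=0$, $b_0=0$ and
$$a_{t+1}=a_t+\tfrac{3\lambda}2\,\mathbb E[(\mathbf 1_{y=0}-q_0)v],\qquad b_{t+1}=b_t+\lambda\,\mathbb E[(\mathbf 1_{y=1}-q_1)u].$$

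First let $\varepsilon=0$. Then $a_t=0$ and $0=b_0<b_1<\cdots$. Put
$$k_t(u)=\frac23+\frac1{1+2\cosh(b_tu)},\qquad0\le t<T.$$
We have $k_0=1$, and the functions $k_t-2/3$ for $t\ge1$ decay at distinct exponential rates. By analyticity, the $k_t$ are linearly independent on $(0,\gamma)$. For $\mu=0$, they do not depend on the $u_i$, so we can choose the $u_i$ to make the matrix $(k_t(u_i))$ invertible. It remains invertible for a small rational $\mu>0$, which we now fix.

The iterates depend smoothly on $\varepsilon$. Thus $a_t=\varepsilon\alpha_t+o(\varepsilon)$, where
$$\alpha_{t+1}=\Big(I-\frac\lambda3\Sigma\Big)\alpha_t-\frac{3\lambda\mu}{2T}\sum_ik_t(u_i)c_i,\qquad\Sigma=\tfrac14\operatorname{diag}(1,\gamma^2).$$
By invertibility, we can choose the $c_i$ so that $\alpha_1,\dots,\alpha_T$ are any prescribed unit vectors.

For $1\le t\le T$ and small $\varepsilon>0$, the logits sum to zero and span the same functions as $u$ and $a_t\cdot v$. By symmetry, $u$ and $v$ are uncorrelated. Hence
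$$\lim_{\varepsilon\to0}R^{(t)}=1-\frac{\operatorname{Var}u+|\Sigma\alpha_t|^2/(\alpha_t\cdot\Sigma\alpha_t)}{\operatorname{Var}u+\operatorname{tr}\Sigma}.$$
Since $\operatorname{Var}u\le\gamma^2$, this limit is at most $\gamma^2$ for $\alpha_t=e_1$ and at least $1-5\gamma^2$ for $\alpha_t=e_2$. It takes every value in between. Choose each $\alpha_t$ so that the limit is within $\delta/2$ of $r_t$. Finally, take $\varepsilon>0$ small enough that all inputs have norm at most one and all $T$ losses are within $\delta/2$ of their limits. ∎
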